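# The Smoothed Number of Optimal Answers of Regular Qualified Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a logic program is qualified by several criteria, one ground goal may have exponentially many incomparable best answers. We study this number under random perturbation of the attenuation values. We consider *regular* programs, a class containing all ground programs and all layered first-order programs. One criterion is arbitrary. In each of a fixed number of further criteria, the costs of the $n$ clauses are independent, lie in $[1/\phi,1]$ and have densities bounded by $\phi\ge\max(n,4)$. We prove that a ground goal of depth $h\le n$ has $\phi^{O(1+\log h/\log\log\phi)}$ optimal answers in expectation. We prove a matching lower bound for large $\phi$ and $(\log\phi)^{180}\le h\le\sqrt\phi$, using two criteria, layered function-free programs and comb-shaped densities. Thus, for $\phi=n^c$ with fixed $c\ge2$, the smoothed number of optimal answers over all regular programs is $n^{\Theta(\log n/\log\log n)}$. This contrasts with the polynomial bounds known for linear multiobjective optimization. For ground programs and polynomial $\phi$, all optimal answers can be computed in expected quasi-polynomial time.

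## 1 Introduction

Quantitative logic programming goes back to Shapiro [15] and van Emden [7]. In van Emden's proposal, a clause passes to its head the least certainty of its body atoms, multiplied by an attenuation factor. Deduction then becomes a game in which one player chooses clauses and the other chooses body atoms.

Rodríguez-Artalejo and Romero-Díaz [13] extended this to a scheme $QLP(\mathcal D)$ over lattices of qualification values. Product domains such as $\mathcal U\times\mathcal W$ let a user ask for a proof that is both certain enough and shallow enough. Unlike annotated logic programs [8], their semantics does not merge the values of different proofs, so the user must inspect several answers to the same goal. They regard this as reasonable, but give no bound on the number of answers involved.

In the worst case that number is exponential. Moreover, Brihaye and Goeminne [4] proved that the threshold problem for the corresponding multi-weighted reachability games is PSPACE-complete.

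For optimization by a single player, smoothed analysis [16] explains why such worst cases are fragile. Suppose that the coefficients of $d$ linear objectives on $n$ binary variables have densities bounded by $\phi$, and that one further objective is arbitrary. The expected number of Pareto optima is then polynomial in $n$ and $\phi$. This was proved for $d=1$ by Beier and Vöcking [2], and for every fixed $d$ by Röglin and Teng [14]. Moitra and O'Donnell [11] obtained $O(n^{2d}\phi^{d(d+1)/2})$. Brunsch and Röglin [6] obtained $O(n^{2d}\phi^d)$ for unimodal densities, together with improved moment bounds. Polynomial lower bounds appear in [5].

These theorems require objectives that are linear in the perturbed coefficients. The cost of a proof is a maximum over its branches, and each criterion may attain its maximum on a different branch. To our knowledge, no smoothed bound on the number of optima was known in this setting.

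This paper gives such a bound and shows that it is tight, up to a constant factor in the exponent, for the class of regular programs. The answer is quasi-polynomial. Perturbation removes the exponential worst case, but the polynomial theory of one player does not extend to two. The upper bound covers recursive ground programs and the games of [4]. The lower bound uses first-order programs and densities that are not unimodal.

Section 2 describes the perturbation model. Section 3 defines regular programs and optimal answers. Section 4 states the main theorems and explains their proofs. Section 5 derives an algorithm, and Section 6 discusses related work and open questions. Appendix A contains the full proofs of the main theorems. Logarithms are binary unless written $\ln$.

## 2 Perturbed Qualification Values

In the domain $\mathcal U$ of [13], certainties are attenuated by multiplication and conjoined by minimum. In $\mathcal W$, weights are attenuated by addition and conjoined by maximum. We fix $d\ge1$ and work in $\mathcal W\times\mathcal U^d$, using only finite weights and positive certainties.

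Replacing a certainty $u$ by its *cost* $-\ln u$ turns qualification values into vectors
$$q=(q_0,q_1,\dots,q_d)\in[0,\infty)^{d+1}.$$
Smaller vectors are better. Attenuation is addition, and conjunction is the coordinatewise maximum. The attenuation value of a clause $C$ is written $w_C$.

**Definition 1 (Smooth Programs).** Let $\phi\ge\max(n,4)$. A program with $n$ clauses is *$\phi$-smooth* if:

1. The weights $w_{C,0}\ge0$ are arbitrary fixed numbers.
2. The costs $w_{C,k}$, for $1\le k\le d$, are independent random variables. Each has its own density, supported on $[1/\phi,1]$ and bounded by $\phi$.

This is the model of [2, 11, 14], with costs kept at least $1/\phi$ away from zero. It includes independent certainty factors with densities bounded by $\phi$ on $[e^{-1},e^{-1/\phi}]$. Taking every $w_{C,0}=1$ makes the unperturbed criterion measure proof depth. All instances of a first-order clause share one attenuation value.

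## 3 Regular Programs and Their Optimal Answers

### 3.1 Trees, Proofs and Answers

Throughout, every variable of a clause is assumed to occur in its head. A clause *applies* to a ground atom if its head matches the atom. The resulting body is ground and is regarded as a set.

The *and/or tree* of a ground atom $A$ has as its root an and-node with body $\{A\}$. An and-node has one or-node child for each atom of its body. An or-node has one and-node child for each applicable clause. That child is a *clause node*: it is labelled by the clause and carries the resulting body. The tree may be infinite.

A *proof at* a node $\nu$ is a finite subtree rooted at $\nu$ that contains all children of each of its and-nodes and exactly one child of each of its or-nodes. Its leaves are facts.

Let $y(\lambda)$ be the sum of the attenuation values on the path from the root of the whole tree to $\lambda$, inclusive. The *cost* of a proof at the root is the coordinatewise maximum of $y(\lambda)$ over its leaves. This is the best qualification that the proof supports in the logic of [13].

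**Definition 2 (Optimal Answers).** $\mathrm{Opt}(\mathcal P,A)$ is the set of coordinatewise minimal costs of proofs of $A$ from $\mathcal P$.

A collection of correct answers subsumes every derivable qualification of $A$ exactly when it contains $\mathrm{Opt}(\mathcal P,A)$. A threshold constraint in the goal selects a subset of these answers.

**Example 1.** Consider the unperturbed program
$$a\xleftarrow{(0,0)}b,c\qquad b\xleftarrow{(0,2)}e\qquad c\xleftarrow{(2,0)}e\qquad e\xleftarrow{(1,3)}\qquad e\xleftarrow{(3,1)}$$
The optimal answers for $b$ are $(1,5)$ and $(3,3)$. Those for $c$ are $(3,3)$ and $(5,1)$. The only one for $a$ is $(3,3)$, and its proof uses a different clause at each occurrence of $e$. Thus optimal choices depend on the history, as in the games of [4]. ∎

### 3.2 Regularity

**Definition 3 (Regularity and Depth).** $\mathcal P$ is *regular for $A$* if the following holds in the tree of $A$. Whenever a clause applies both to an or-node $\alpha$ and to an or-node descending from the parent of $\alpha$, the two nodes carry the same atom.

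The *depth* of $A$ is the greatest number of clause nodes on a path from the root that repeats no clause. It is at most $n$.

**Example 2.**

1. Every ground program is regular, including programs with recursion and shared subgoals.
2. A program is *layered* if its predicates can be assigned levels so that each body consists of atoms with distinct predicates, all one level below the head. Layered programs are regular.
3. A multi-weighted reachability game [4] gives a ground program with one clause for each edge $e=(u,v)$. The head is $u$ if the minimizer owns $u$, and $e$ otherwise. The body is empty if $v$ is a target. Otherwise it is $\{v\}$ if the minimizer owns $v$, and the set of edges leaving $v$ if the opponent does. For a non-target vertex of the minimizer, the optimal answers form its Pareto frontier. Other initial vertices are handled by adding an initial edge, which only translates the frontier. ∎

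Call a proof at $\nu$ *short* if no branch repeats a clause strictly below $\nu$.

**Proposition 1.** *Let $\mathcal P$ be regular for $A$, with $n$ clauses, and let $A$ have depth at most $h$.*

1. *Every proof at a node can be replaced by a short one without increasing the coordinatewise maximum of its leaf costs.*
2. *At most $(n+1)^h$ clause nodes are reached by paths that repeat no clause.*

*Proof.* If a clause occurs twice on a branch, regularity shows that it proves the same atom both times. Replace the upper subproof by the lower one, and repeat. This proves (1).

A clause applies to at most one atom of any body. Hence a clause node is determined by the sequence of clauses leading to it, which proves (2). ∎

In particular, $\mathrm{Opt}(\mathcal P,A)$ is finite.

## 4 Counting Optimal Answers

### 4.1 The Upper Bound

**Theorem 1 (Upper Bound).** *Fix integers $d,c\ge1$. Let $\mathcal P$ be $\phi$-smooth and regular for a ground atom $A$ of depth at most $h$, where $h\ge1$. Then*
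$$\mathbb E\,|\mathrm{Opt}(\mathcal P,A)|^c\le\phi^{\,O(1+\log h/\log\log\phi)},$$
*where the implied constant depends only on $d$ and $c$.*

The proof counts branches on which both players are within a tolerance $\tau$ of optimal play, for some budget in the unperturbed criterion. If there are $2^s$ such branches, one of them passes $\Omega(s)$ near-ties.

Near-ties are unlikely, but the players can steer towards them, so a direct union bound over all branches is too weak. We therefore compare two tolerances. A rough description of the costs confines the branches relevant at the finer tolerance to those relevant at the coarser one. A union bound over this smaller set shows that dividing $\tau$ by $\phi^{O(1)}$ divides $s$ by about $\log\phi$. After $O(1+\log h/\log\log\phi)$ rounds, few branches remain.

### 4.2 The Lower Bound

**Theorem 2 (Lower Bound).** *Let $d\ge1$, let $\phi$ be sufficiently large, and let $(\log\phi)^{180}\le h\le\sqrt\phi$. There is a $\phi$-smooth, layered, function-free program $\mathcal P$, with at most $h$ clauses and $O(h^2)$ symbols, and a ground atom $A$ such that*
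$$\mathbb E\,|\mathrm{Opt}(\mathcal P,A)|\ge\tfrac14\,\phi^{\,\log h/(130\log\log\phi)}.$$

Every clause of this program is perturbed. The players move in alternating generations. Each player uses his moves to announce how the costs of the opponent's next moves can be made to cancel, and a false announcement benefits the opponent.

The densities are concentrated near arithmetic progressions, so the cancellation is more precise than the announcement needs to be. Each generation gains a factor $\phi^{\Omega(1)}$ in precision and loses only a factor $(\log\phi)^{O(1)}$ in the number of moves. The last generation turns this precision into optimal answers.

**Corollary 1.** *Fix $d\ge1$ and $c\ge2$, and put $\phi=n^c$. Consider the supremum of $\mathbb E|\mathrm{Opt}(\mathcal P,A)|$ over $\phi$-smooth programs with at most $n$ clauses that are regular for a ground atom $A$.*

1. *The supremum is $n^{\Theta(\log n/\log\log n)}$.*
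2. *If the depth is restricted to at most $h(n)$, where $1\le h(n)\le n$, the supremum is polynomially bounded if and only if $h(n)\le(\log n)^{O(1)}$.*

*Proof.* For (1), apply both theorems with $h=n$. In (2), sufficiency follows from Theorem 1. If $h(n)$ is not polylogarithmically bounded, then $\log h/\log\log\phi$ tends to infinity along a subsequence. Theorem 2 applies along that subsequence. ∎

## 5 Computing the Optimal Answers

The moment bound gives an algorithmic consequence. We use label setting in the manner of Knuth [9] and Martins [10], with real additions and comparisons at unit cost. We assume that every body atom is the head of some clause, since other clauses can be discarded.

**Proposition 2.** *For fixed $d$, the optimal answers for all atoms of a $\phi$-smooth ground program with $n$ clauses can be computed in expected time $\phi^{O(1+\log n/\log\log\phi)}$.*

*Proof.* Maintain a set of stored pairs $(H,q)$, initially empty. A *candidate* is a pair $(H,w_C+y)$ satisfying these conditions:

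- The clause $C$ has head $H$, and each of its body atoms has a stored vector at most $y$.
- Each coordinate of $y$ is zero or the same coordinate of some stored vector.
- No vector stored for $H$ is at most $w_C+y$.

While candidates exist, store one with the least coordinate sum.

Suppose that all pairs stored so far are optimal. Every candidate is bounded below by an optimal vector for the same atom that has not been stored.

Conversely, take an unstored optimal pair $(H,q)$ of least sum, and a proof of it starting with $C$. The costs of its immediate subproofs are bounded below by optimal vectors of strictly smaller sum, which are therefore stored. Their maximum $y$ satisfies $w_C+y=q$, by minimality of $q$. Thus $(H,q)$ is a candidate.

It follows that the next stored pair is optimal, and that the algorithm stops exactly when all optimal pairs are stored. Its time is polynomial in $n$ and the number of such pairs. Apply Theorem 1 to each atom with a sufficiently large fixed moment. ∎

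## 6 Conclusions and Future Work

For polynomial $\phi\ge n^2$, we have determined the smoothed number of optimal answers of regular qualified programs, up to a constant in the exponent. Inspecting all optimal answers, as the semantics of [13] requires, takes polynomially many answers in expectation when the depth is polylogarithmic. At unrestricted depth it can take $n^{\Theta(\log n/\log\log n)}$.

The closest earlier results are those of [2, 6, 11, 14]. From them we take the perturbation model, the use of a grid to count optima, and the idea of extracting independent unlikely events from near-ties. The use of random weights to exclude ties goes back to the isolation lemma [12]. Our proof must also handle an opponent, recursion, and near-ties that occur at different unperturbed budgets. The smoothed analyses of discounted and mean-payoff games in [1, 17] concern one criterion, where optimal choices do not depend on the history.

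Two questions remain open here. First, Theorem 2 stores the history in predicate arguments, so it does not show that Theorem 1 is tight for ground programs. Second, its densities have many peaks. We have not determined whether unimodal densities, or uniform densities on intervals, permit a better bound.

## References

1. A. Asadi, K. Chatterjee, R. Luo. Algorithms with smoothed polynomial-time complexity for deterministic discounted-sum and mean-payoff games. arXiv:2610.14150, 2026.
2. R. Beier, B. Vöcking. Random knapsack in expected polynomial time. *J. Comput. Syst. Sci.* 69, 2004.
3. C. Borgs, J. Chayes, B. Pittel. Phase transition and finite-size scaling for the integer partitioning problem. *Random Struct. Algorithms* 19, 2001.
4. T. Brihaye, A. Goeminne. Multi-weighted reachability games and their application to permissiveness. arXiv:2308.09625.
5. T. Brunsch, N. Goyal, L. Rademacher, H. Röglin. Lower bounds for the average and smoothed number of Pareto-optima. *Theory of Computing* 10, 2014.
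6. T. Brunsch, H. Röglin. Improved smoothed analysis of multiobjective optimization. *J. ACM* 62, 2015.
7. M. H. van Emden. Quantitative deduction and its fixpoint theory. *J. Logic Programming* 3, 1986.
8. M. Kifer, V. S. Subrahmanian. Theory of generalized annotated logic programming and its applications. *J. Logic Programming* 12, 1992.
9. D. E. Knuth. A generalization of Dijkstra's algorithm. *Inf. Process. Lett.* 6, 1977.
10. E. Q. V. Martins. On a multicriteria shortest path problem. *Eur. J. Oper. Res.* 16, 1984.
11. A. Moitra, R. O'Donnell. Pareto optimal solutions for smoothed analysts. *SIAM J. Comput.* 41, 2012.
12. K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7, 1987.
13. M. Rodríguez-Artalejo, C. A. Romero-Díaz. A generic scheme for qualified logic programming. Technical Report SIC-1-08; arXiv:1008.3863.
14. H. Röglin, S.-H. Teng. Smoothed analysis of multiobjective optimization. *FOCS*, 2009.
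15. E. Y. Shapiro. Logic programs with uncertainties: a tool for implementing rule-based systems. *IJCAI*, 1983.
16. D. A. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51, 2004.
17. B. Loff, M. Skomra. Smoothed analysis of deterministic discounted and mean-payoff games. arXiv:2402.03975, 2024.

## A Appendix: Proofs of the Main Theorems

### A.1 Proof of the Upper Bound

Fix the program, the atom, the unperturbed weights and a *target* $x\in\mathbb R^d$. We may assume $h\le n$. Write $w\in\mathbb R^{dn}$ for the perturbed costs, and call $w$ *admissible* if it lies in $[1/\phi,1]^{dn}$.

For a *budget* $b\in\mathbb R$, give a fact node $\lambda$ the payoff
$$\begin{cases}\max_{1\le k\le d}\,(y_k(\lambda)-x_k)&\text{if }y_0(\lambda)\le b,\\ +\infty&\text{otherwise.}\end{cases}$$
The payoff of a proof is the greatest payoff of its leaves. Let $V_\nu(b)$ be the least payoff of a proof at $\nu$, or $+\infty$ if there is no proof. By Proposition 1, it suffices to consider the finitely many short proofs.

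The value of an or-node is the minimum of its children's values. The value of an internal and-node is their maximum. Values are nonincreasing in $b$ and $1$-Lipschitz in $x$, in the maximum norm. If the path to $\nu$ repeats no clause, then $V_\nu$ is $2n$-Lipschitz in $w$. Whether a value is finite does not depend on $w$ or $x$.

For a tolerance $0<\tau\le1/(4\phi)$, put
$$Z_\nu=\{b:\ |V_\mu(b)|\le\tau\text{ for every }\mu\text{ on the path from the root to }\nu\}.$$
This set is an interval. Call $\nu$ *live* if $Z_\nu\ne\emptyset$.

**Lemma 1 (Segments).** *Let $\nu$ be live and not a fact. The intervals of its children cover $Z_\nu$. They are final segments of $Z_\nu$ if $\nu$ is an or-node, and initial segments if it is an and-node. In particular, they are nested and the largest equals $Z_\nu$.*

*Proof.* At each $b\in Z_\nu$, some child attains the value of $\nu$. This gives the covering.

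At an or-node, every child has value at least $-\tau$ throughout $Z_\nu$. The remaining condition, that its value be at most $\tau$, persists as $b$ increases. The and-node case is symmetric. ∎

**Lemma 2 (Blocking).** *Let a clause $C$ apply to an or-node $\alpha$ with $V_\alpha(b)\ge-\tau$. Let $S$ be a proof of payoff at most $\tau$ at budget $b$, rooted strictly below the parent of $\alpha$. Then any node of $S$ labelled $C$ is a child of $\alpha$.*

*Consequently, the path to a live node repeats no clause.*

*Proof.* Suppose that such a node has a parent $\alpha'\ne\alpha$. By regularity, $\alpha'$ and $\alpha$ carry the same atom. They are not siblings, since bodies are sets. Thus at least one clause node lies strictly between the parent of $\alpha$ and $\alpha'$.

Copy the subproof starting with $C$ to $\alpha$. Every perturbed leaf cost decreases by at least $1/\phi$, and no unperturbed cost increases. Hence $V_\alpha(b)\le\tau-1/\phi<-\tau$, a contradiction.

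If a live path repeated a clause, we could apply this to the parent of the upper occurrence and an optimal proof at the lower one. ∎

The live nodes therefore form a finite tree whose leaves are facts. Let $L(\tau)$ be its number of leaves. This number is nondecreasing in $\tau$ and is at most $(n+1)^h$.

Order the live children of each node by decreasing interval, breaking ties by a fixed rule. We associate *witnesses* with the path to a live leaf. At each node of the path with at least two live children:

- If the path takes the first child, the second child is the only witness.
- If it takes the $i$-th child, where $i\ge2$, the first $i-1$ children are witnesses.

List the witnesses from top to bottom, using the chosen order among siblings.

**Lemma 3 (Pairs).** *If $L(\tau)\ge64^m$, some live leaf has at least $3m$ witnesses. Among any three consecutive witnesses of a leaf, two have intersecting intervals.*

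*Proof.* Give a leaf with $s$ witnesses the weight $4^{-s}$. At a branching node, the factors contributed by the children sum to at most
$$\tfrac14+\sum_{i\ge2}4^{-(i-1)}<1.$$
Hence the leaf weights sum to at most $1$, as in Kraft's inequality. This proves the first assertion.

Let $e,f,g$ be consecutive witnesses. If two are siblings, Lemma 1 applies. Otherwise $f$ is the only witness at its parent $\nu$, so the path takes the first or second child of $\nu$.

If it takes the second, then $Z_f=Z_\nu\supseteq Z_g$, and we are done.

Suppose that it takes the first. Intervals do not change along nonbranching parts of the live tree. Thus the parent of $g$ has interval $Z_\nu$, and so does the sibling of $e$ on the path. By Lemma 1, each of $Z_e\cap Z_\nu$, $Z_f$ and $Z_g$ is a nonempty initial or final segment of $Z_\nu$. Two are of the same kind, and they intersect. ∎

**Certificates.** Suppose that $L(\eta)\ge64^m$ for an admissible $w^*$. Until the end of Lemma 5, liveness and intervals refer to $w^*$ and the tolerance $\eta$.

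Take a leaf $\lambda$ as in Lemma 3. Divide its first $3m$ witnesses into consecutive triples. In the $i$-th triple, select two witnesses with a common budget $b_i$. Replace each selected or-node by a child attaining its value at $b_i$.

We obtain distinct clause nodes $f_1,\dots,f_{2m}$, in witness order, such that
$$b_i\in Z_{f_{2i-1}}\cap Z_{f_{2i}}.$$
Each $f_j$ is off the path to $\lambda$, and its grandparent is on that path. Mark $f_j$ as *exceptional* if its witness arose at an and-node where the path takes the first child. Otherwise call it *ordinary*.

The leaf, the nodes $f_j$ and their marks form a *certificate*. Each $f_j$ is determined by its grandparent and its clause. Hence there are at most $(2n^2)^{2m}$ possible certificates for a given leaf.

We assign to each $f_i$ a set of *pivots* and a direction $\theta_i\in\mathbb Z^n$. Write $[\mu]$ for the unit vector of the clause labelling $\mu$.

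- If $f_i$ is ordinary, it is its own only pivot, and $\theta_i=[f_i]$.
- If $f_i$ is exceptional, let $\nu$ be its grandparent and let $\beta$ be the child of $\nu$ on the path. The node $\nu$ is not the root, since it has at least two children. Let $\Pi$ consist of the children of $\beta$ that are on the path or among the $f_j$. The pivots are $\nu$ and the members of $\Pi$, and
$$\theta_i=[\nu]-\sum_{\mu\in\Pi}[\mu].$$

All pivots are live. By Lemma 2, each $\theta_i$ has entries in $\{0,\pm1\}$. Let $I$ be the set of clauses labelling pivots. Each exceptional node contributes only two pivots that are not ordinary nodes $f_j$, so $|I|\le4m$.

The notation $w+t\theta$ means that $t\theta(C)$ is added to all $d$ perturbed costs of each clause $C$.

Let $X_j(b,w)$ be the least payoff of a short proof at $f_j$ whose non-root nodes avoid the clauses of all pivots of $f_1,\dots,f_j$. This defines $X_j$ for every $w\in\mathbb R^{dn}$. The directions and the functions $X_j$ depend only on the certificate.

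**Lemma 4 (Triangularity).** *The following hold.*

1. *If $i<j$, then $X_j(b,w+t\theta_i)=X_j(b,w)$. Also, $X_j(b,w+t\theta_j)=X_j(b,w)+t$.*
2. *The function $X_j$ is nonincreasing in $b$. Replacing $w$ by $w+t\theta_i$, for any $i$, changes it by at most $2n|t|$.*
3. *If $b\in Z_{f_j}$, then $X_j(b,w^*)=V_{f_j}(b)$.*

*Proof.* Let $i\le j$, let $\mu$ be a pivot of $f_i$, and let $\alpha$ be the parent of $\mu$. We first check that

$(*)$ $f_j$ lies strictly below the parent of $\alpha$, and $Z_{f_j}\subseteq Z_\alpha$.

There are four cases.

- If $f_i$ was a witness at an or-node, then $\alpha$ is an ancestor of $f_j$.
- If $f_i$ is ordinary and came from a witness at an and-node, that witness is $\alpha$. It precedes both the later witnesses at that node and the child on the path, so its interval contains theirs. The node $f_j$ descends from $\alpha$ or from one of these siblings.
- If $f_i$ is exceptional and $\mu=\nu$, then $\alpha$ is an ancestor of $f_j$.
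- If $f_i$ is exceptional and $\mu\in\Pi$, then $\alpha=\beta$. Here $Z_\beta=Z_\nu$, and $f_j$ descends from $\nu$.

Take $b\in Z_{f_j}$. By $(*)$ and Lemma 2, an optimal proof at $f_j$ can use the clause of $\mu$ only at $\mu$ itself. Also by $(*)$, the node $\mu$ is not strictly below $f_j$. This proves (3).

Next, no node other than $\mu$ on the path from the root to $f_j$ carries the clause of $\mu$. For a node strictly below the parent of $\alpha$, this follows from Lemma 2. Any other such node would be a proper ancestor of the live node $\mu$, giving a repeated clause.

Consequently, adding $t\theta_i$ changes every perturbed leaf cost in the definition of $X_j$ by $t$ times the signed number of pivots of $f_i$ on the path to $f_j$.

For ordinary $f_i$, this number is $1$ if $i=j$ and $0$ otherwise. For exceptional $f_i$, the path contains $\nu$. It contains no member of $\Pi$ if $i=j$, and exactly one if $i<j$. This proves (1).

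Finally, each relevant path from the root to a leaf has at most $2n$ clause nodes, and payoffs are nonincreasing in $b$. This proves (2). ∎

For a certificate, define
$$E_i=\{w:\ \text{for some }b,\ |X_{2i-1}(b,w)|\le\eta\text{ and }|X_{2i}(b,w)|\le\eta\},\qquad E=\bigcap_{i=1}^mE_i.$$
By Lemma 4, $w^*\in E$. The next lemma explains the use of pairs: a free budget may satisfy one near-equality, but two near-equalities still constrain $w$.

**Lemma 5 (Volume).** *Fix the costs of the clauses outside $I$. In the remaining $d|I|$ coordinates, $E$ meets any cube of side $\rho$ in volume at most*
$$(3\rho)^{d|I|}\,(12n^2\eta/\rho)^m.$$

*Proof.* Put $\xi_i=\theta_{2i}-(2n+1)\theta_{2i-1}$. By Lemma 4, $E_j$ is invariant under translation along $\xi_i$ whenever $i<j$.

Suppose that $w$ and $w'=w+t\xi_i$ both lie in $E_i$, with budgets $b$ and $b'$, where $t>0$. If $b'\le b$, then
$$X_{2i}(b',w')\ge X_{2i}(b,w)+t.$$
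If $b'\ge b$, then
$$X_{2i-1}(b',w')\le X_{2i-1}(b,w)+2nt-(2n+1)t.$$
In either case $t\le2\eta$.

Let $R=\lceil\rho/(12n^2\eta)\rceil$. Translate the part of $E$ in the cube by each of the vectors
$$3\eta\sum_{i=1}^mk_i\xi_i,\qquad k_i\in\{0,\dots,R-1\}.$$
These $R^m$ translates are disjoint. Indeed, given two of them, consider the largest index $i$ at which their coefficients differ. The earlier directions preserve $E_i$, and the remaining displacement along $\xi_i$ is at least $3\eta$.

Lemma 4(1) shows that the $\theta_j$ are linearly independent, so $m\le n$. Also $\|\xi_i\|_\infty\le4n$. Every translation therefore has norm at most $12n^2\eta(R-1)\le\rho$. All the translates fit in a cube of side $3\rho$, which proves the bound. ∎

**Lemma 6 (Two Tolerances).** *Put $\Gamma=(3\phi)^{4d+11}$. For $0<\tau\le1/(4\phi)$, $K\ge2$, $a\ge1$ and every integer $m\ge1$,*
$$\Pr\big[L(\tau)\le a\text{ and }L(\tau/K)\ge64^m\big]\le a\,(\Gamma/K)^m.$$

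*Proof.* Put $\eta=\tau/K$ and $\rho=1/\lceil4n/\tau\rceil$. Then $\rho\ge\tau/(5n)$ and $\eta+2n\rho\le\tau$. Partition $[0,1]^{dn}$ into cubes of side $\rho$.

We need only consider cubes $Q$ containing an admissible $w'$ with $L(\tau)\le a$. Fix one such $w'$ in each. By the Lipschitz bound, a leaf that is live at tolerance $\eta$ for any admissible $w\in Q$ is live at tolerance $\tau$ for $w'$. Thus at most $a(2n^2)^{2m}$ certificates arise in $Q$.

Consider one of them, with pivot clauses $I$. By independence, the density bound and Lemma 5,
$$\Pr[w\in E\cap Q]\le(3\phi\rho)^{d|I|}\,(60n^3/K)^m\,\Pr[w_{I^c}\in Q_{I^c}].$$
For fixed $I$, the last probabilities sum over all cubes to $\rho^{-d|I|}$. There are at most $(2n)^{4m}$ choices of $I$. The total probability is therefore at most
$$a\,(2n^2)^{2m}(2n)^{4m}(3\phi)^{4dm}(60n^3/K)^m=a\big(3840\,n^{11}(3\phi)^{4d}/K\big)^m.$$
Since $n\le\phi$, this is at most $a(\Gamma/K)^m$. ∎

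**Lemma 7 (Moments).** *For every fixed integer $p\ge1$, there is a tolerance*
$$\tau^*\ge\phi^{-O(1+\log h/\log\log\phi)},$$
*independent of $x$, such that $\mathbb E\,L(\tau^*)^p=O(1+\log h)$.*

*Proof.* Set
$$r=p+\lceil\log\phi\rceil,\qquad K=64^{2r}\Gamma,\qquad J=2+\lfloor\log h/\log r\rfloor.$$
Let $\tau_j=K^{-j}/(4\phi)$ and $\tau^*=\tau_J$. Since $K=\phi^{O(1)}$, the tolerance $\tau^*$ has the required size.

Suppose that $L(\tau_J)\ge64^m$, with $m\ge1$. The integers $m_j=\lfloor\log_{64}L(\tau_j)\rfloor$ are nonincreasing, and
$$m_0\le h\log_{64}(n+1)\le hr<r^J.$$
Hence $m_j<r\,m_{j+1}$ for some $j<J$. With $s=m_{j+1}\ge m$, this gives
$$L(\tau_j)\le64^{rs},\qquad L(\tau_{j+1})\ge64^s.$$
Lemma 6 now yields
$$\Pr[L(\tau^*)\ge64^m]\le J\sum_{s\ge m}64^{-rs}\le2J\,64^{-rm}.$$
As $r\ge p+1$,
$$\mathbb E\,L(\tau^*)^p\le64^p+2J\sum_{m\ge1}64^{p(m+1)-rm}\le64^p(1+J).\qquad∎$$

**Proof (of Theorem 1).** Let $q$ be optimal, and put $q'=(q_1,\dots,q_d)$. By Proposition 1, $q'\in[0,n]^d$.

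Fix $k\in\{1,\dots,d\}$. Use the budget $q_0$ and the target obtained by decreasing the $k$-th coordinate of $q'$ by a small $\varepsilon>0$. The root value is at most $\varepsilon$, and it is positive because $q$ is minimal.

Follow children attaining their parents' values. The resulting path is live at tolerance $\varepsilon$, so it repeats no clause and ends at a fact. There are finitely many such paths. Hence one leaf $\lambda_k$ occurs for a sequence of values $\varepsilon\to0$.

By continuity, every node on its path has value zero at target $q'$ and budget $q_0$. In particular, $y(\lambda_k)\le q$. Its payoff is positive for arbitrarily small $\varepsilon$, so $y_k(\lambda_k)=q_k$.

Thus $(\lambda_1,\dots,\lambda_d)$ determines $q'$. It also determines $q$, since two optimal vectors cannot differ only in coordinate $0$.

Take $\tau^*$ from Lemma 7 with $p=dc$, and let $\mathcal X=\tau^*\mathbb Z^d\cap[0,n]^d$. Some $x\in\mathcal X$ is within $\tau^*$ of $q'$. At that target, all the leaves $\lambda_k$ are live at tolerance $\tau^*$. Writing $L_x$ to show the target, we obtain
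$$|\mathrm{Opt}(\mathcal P,A)|\le\sum_{x\in\mathcal X}L_x(\tau^*)^d.$$
By convexity and Lemma 7,
$$\mathbb E|\mathrm{Opt}(\mathcal P,A)|^c\le|\mathcal X|^c\max_x\mathbb E\,L_x(\tau^*)^{dc}\le\phi^{O(1+\log h/\log\log\phi)}.\qquad∎$$

### A.2 Proof of the Lower Bound

It suffices to treat $d=1$. If further criteria are added, every optimal vector extends to an optimal vector of the larger problem. We call coordinate $0$ the *weight* and coordinate $1$ the *cost*.

A *sign game* has variables $\sigma_1,\dots,\sigma_N\in\{\pm1\}$, chosen in that order. Each belongs to either Prover or Refuter. There is a list of monomials in these variables, called *terms*, which includes each variable itself. Each term $\chi$ has two random costs $w_\chi^+$ and $w_\chi^-$.

The cost of a play is $\sum_\chi w_\chi^{\chi(\sigma)}$. Its weight is a fixed linear combination of monomials, plus a constant. Let $v(b)$ be the least cost that Prover can guarantee while also guaranteeing weight at most $b$. Both players know the sampled costs.

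**Lemma 8 (Translation).** *Suppose that a sign game uses $T$ monomials in all, that $3T+3\le\phi/4$, and that its costs satisfy Definition 1(2). There is a $\phi$-smooth, layered, function-free program with at most $3T+3$ clauses and $O(T^2)$ symbols, and a ground atom having at least as many optimal answers as $v$ has finite values.*

*Proof.* Use one pair of arguments for each monomial. In the initial atom, whose predicate is $p_1$, every pair is $(+,-)$. Let $\bar X^{(i)}$ be obtained from the argument list $\bar X$ by exchanging the two arguments of every monomial containing $\sigma_i$.

For a variable of Prover, use
$$p_i(\bar X)\leftarrow p_{i+1}(\bar X),\qquad p_i(\bar X)\leftarrow p_{i+1}(\bar X^{(i)}).$$
For a variable of Refuter, use
$$p_i(\bar X)\leftarrow p_i^+(\bar X),\,p_i^-(\bar X),$$
$$p_i^+(\bar X)\leftarrow p_{i+1}(\bar X),\qquad p_i^-(\bar X)\leftarrow p_{i+1}(\bar X^{(i)}).$$
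In both cases, the two clauses calling $p_{i+1}$ have costs $w_{\sigma_i}^+$ and $w_{\sigma_i}^-$, respectively.

At $p_{N+1}$, the first argument of each pair is the value of its monomial. Continue with a chain having one predicate for each remaining term $\chi$. Its two clauses match $+$ or $-$ in the appropriate argument and have costs $w_\chi^\pm$.

End this chain with a clause whose body is $\mathit{pad},\mathit{weigh}(\bar X)$. The atom $\mathit{pad}$ is a fact with cost uniform on $[1/2,1]$. The predicate $\mathit{weigh}$ starts a similar chain that reads the monomials of the weight and ends in a fact. Its clauses carry the contributions to the weight, shifted by constants to make them nonnegative.

All unspecified weights are zero, and all unspecified costs are uniform on $[1/\phi,2/\phi]$. The weighing chain has total cost at most $1/2$, so its cost never exceeds that of $\mathit{pad}$.

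Proofs correspond to strategies of Prover. The vector of a proof consists of the greatest weight and the greatest cost of a play following that strategy, each shifted by an amount independent of the strategy. Hence each finite $v(b)$, after this shift, is the cost coordinate of an optimal answer. ∎

The following *counting game* uses the familiar simulation of counting by alternation. In round $i$, for $1\le i\le k$, Prover chooses an integer $a_i\in[-2^k,2^k-1]$ free of cost. Refuter then chooses $y_i\in\{\pm1\}$. Finally Prover chooses $t\in\{\pm1\}$.

The weight is $\sum_i y_ia_i$, plus $2^k$ if $t=-1$. The cost is $W(y)+w_t^{\,t}$, where $W(y)=\sum_iw_i^{y_i}$. The cost $w_t^+$ is uniform on $[1/2,1]$. The costs $w_t^-$ and $w_i^\pm$ are uniform on $[1/\phi,2/\phi]$. Assume $k+1\le\phi/4$.

**Lemma 9 (Counting).** *For $b\in\{0,\dots,2^k-1\}$, the value $v^*(b)$ of the counting game is $w_t^+$ plus the $(b+1)$-st largest of the numbers $W(y)$.*

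*Proof.* Fix a cost limit $c\ge1/2$. Call $y$ *bad* if $W(y)+w_t^+>c$. Prover can always meet the limit by choosing $t=-1$, and must do so exactly when $y$ is bad.

After $i$ rounds, the least additional weight he can guarantee is $2^i$ times the number of bad completions. This is clear for $i=k$. If the two possible values after round $i$ are $F_+$ and $F_-$, the value before it is
$$\min_a\max(F_++a,\,F_--a)=\tfrac12(F_++F_-).$$
The minimizing $a=(F_--F_+)/2$ is an integer in the permitted range, which completes the induction.

Thus the limit $c$ can be met with budget $b$ exactly when at most $b$ strings are bad. At $c=1/2$ all strings are bad, so smaller limits cannot be met. ∎

We now build a sign game in which Prover's choices of the $a_i$ are almost free.

**Parameters.** Put $\Lambda=\log\phi$ and
$$G=\Big\lfloor\frac{\log h}{15\log\Lambda}\Big\rfloor,\qquad M=\Big\lfloor\frac{\phi}{32h}\Big\rfloor,\qquad k=\Big\lfloor\tfrac12\log\frac{M^G}{\phi}\Big\rfloor,$$
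$$\ell=\lceil2\Lambda^2\rceil,\qquad q=3\lceil2\ell^2\ln(12h)\rceil.$$
Under the hypotheses of Theorem 2,
$$12\le G\le\Lambda,\qquad M\ge\phi^{1/3},\qquad k\le\Lambda^2,\qquad2^\ell\ge2\ell M^G,\qquad q\ell\le\Lambda^8.$$

**Variables and terms.** There are generations $0,\dots,G$, played in that order. Their owners alternate, and Prover owns generation $G$.

Each generation has a set of *signals*. A signal of generation $0$ is one variable, which is also its only term. A signal of a later generation is the product of $q$ variables used in no other signal.

Each variable $\sigma$ of a generation $g\ge1$ has a *block* of $\ell$ terms
$$\sigma,\ \sigma z_2,\ \dots,\ \sigma z_\ell.$$
Here the $z_j$ are signals of generation $g-1$, and each such signal occurs in exactly one block. These terms belong to generation $g$.

Generation $G$ has $k(k+1)$ signals. They encode the integers $a_i+2^k$ in binary. The variables encoding $a_i$ are chosen just before Refuter's variable $y_i$, and Prover's variable $t$ comes last. The weight, and the costs of the terms $y_i$ and $t$, are those of the counting game. This weight is a constant plus a linear combination of $O(k^2)$ monomials.

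The number of signals grows by the factor $q(\ell-1)$ from each generation to the preceding one. The program of Lemma 8 therefore has
$$O(\Lambda^{8G+4})\le\Lambda^{15G}\le h$$
clauses. In particular, there are at most $h/2$ terms.

**Distributions.** For each term of generation $g$, independently set
$$w^\pm=\frac12+M^{-g}\Big(\frac{\kappa^\pm}{2}+\frac{U^\pm}{\phi}\Big),$$
where $\kappa^\pm$ are uniform on $\{0,\dots,M^g-1\}$ and $U^\pm$ are uniform on $[0,1]$. The support consists of $M^g$ disjoint intervals in $[1/2,1]$, on which the density is $\phi$.

Put
$$u_g=\tfrac14M^{-g},\qquad\varepsilon_g=\frac{u_g}{32M},\qquad\kappa=\kappa^+-\kappa^-.$$
We subtract $(w^++w^-)/2$ from the contribution of each of these terms. This shifts the cost of every play equally. A term $\chi$ then contributes $u_g\kappa\chi$, with error at most $2u_g/\phi$. The total error of generation $g$ is at most $hu_g/\phi\le\varepsilon_g$.

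Apart from this error, a block contributes $u_g\sigma D$, where
$$D=\kappa_1+\sum_{j=2}^{\ell}\kappa_jz_j.$$
Let $m$ be the minimum of $|D|$ over the choices of its signals. Call the block *perfect* if $m=0$.

**Lemma 10 (Good Samples).** *With probability at least $1/2$, both of the following hold:*

1. *Every signal of a positive generation has at least three perfect blocks.*
2. *The $2^k$ numbers $W(y)$ differ pairwise by more than $u_G$.*

*Proof.* We use a second-moment calculation familiar from number partitioning [3]. For a block of generation $g$, let $S$ count the vectors $z\in\{\pm1\}^\ell$ with $\sum_j\kappa_jz_j=0$. The block is perfect exactly when $S>0$.

By symmetry, every $z$ has the same probability $p$ of being a solution. This is the probability that two independent, identically distributed sums agree. Each sum has at most $\ell M^g$ values, so $p\ge1/(\ell M^g)$. Thus $\mathbb ES=2^\ell p\ge2$.

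If $z'\ne\pm z$, both are solutions only when two independent nonempty partial sums vanish. This has probability at most $M^{-2g}$. Therefore
$$\mathbb ES^2\le2\,\mathbb ES+4^\ell M^{-2g}\le(1+\ell^2)(\mathbb ES)^2,$$
and $\Pr[S>0]\ge1/(2\ell^2)$.

Divide the $q$ blocks of a signal into three equal groups. Each group has no perfect block with probability at most $1/(12h)$. Hence (1) fails with probability at most $1/4$.

For $y\ne y'$, the difference $W(y)-W(y')$ has density at most $\phi$. So (2) fails with probability at most $4^k\phi u_G\le1/4$. ∎

Fix a sample with these two properties. Call the signal values of generation $g-1$ an *announcement* for generation $g$. It is *honest* if every block of generation $g$ has $|D|=m$. Honest announcements exist because different blocks use different signals.

Let $m_g$ be the sum of the minima $m$ over generation $g$. Put $e_g=1$ if Refuter owns that generation, and $e_g=-1$ otherwise. The owner's *gain* is $e_g\sum\sigma D$, summed over the blocks. Generation $0$ has gain zero. We put $m_0=0$ and regard its empty announcement as honest.

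**Lemma 11 (Incentives).** *Whatever signal values the owner of generation $g$ wishes to produce, he can do so with gain at least $m_g$. After a dishonest announcement, he can do so with gain at least $m_g+1$. These choices can be made one signal at a time. After an honest announcement, his gain never exceeds $m_g$.*

*Proof.* The last assertion is immediate. For the others, consider one signal and three of its perfect blocks, with current values $|D|$ equal to $a\le a'\le a''$.

Choose the favourable sign in every block except the one of value $a$. Use that block's variable to give the signal its desired value. The three blocks together gain at least
$$a'+a''-a\ge a'',$$
and every other block gains its $|D|\ge m$.

The total is at least the sum of the minima. All these numbers are integers, so the total is greater by at least one if any block of the signal has $|D|>m$. Sum over the signals. ∎

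**Lemma 12 (Simulation).** *There is a number $c^*$, independent of $b$, such that*
$$|v(b)-c^*-v^*(b)|\le2\varepsilon_G\qquad(b=0,\dots,2^k-1).$$

*Proof.* Fix $b$. Let $R_g(z)$ be the value of the game from generation $g$ onwards, after the announcement $z$, omitting the terms of earlier generations. Put
$$B_g=v^*(b)+\sum_{j=g}^Ge_ju_jm_j.$$
We prove by downward induction that
$$|R_g(z)-B_g|\le2\varepsilon_g\quad\text{if $z$ is honest},\tag{1}$$
$$e_g\big(R_g(z)-B_g\big)\ge u_g-2\varepsilon_g\quad\text{if $z$ is dishonest}.\tag{2}$$

*Base.* In generation $G$, Prover can follow an optimal strategy for the counting game while obtaining the gain of Lemma 11. This proves (2) and the upper bound on $R_G$ in (1).

After an honest announcement, Refuter can follow an optimal strategy for the counting game, and Prover's gain cannot exceed $m_G$. This proves the lower bound.

*Induction.* Let $g<G$. The owner can make an honest announcement for generation $g+1$ while obtaining the gain of Lemma 11. The combined error is at most
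$$\varepsilon_g+2\varepsilon_{g+1}\le2\varepsilon_g.$$
This proves (2). It also gives $e_g(R_g(z)-B_g)\ge-2\varepsilon_g$ for honest $z$.

Now let $z$ be honest, and let $F$ be the value resulting from any particular choice of the variables of generation $g$. If the resulting announcement is honest, then $e_g(F-B_g)\le2\varepsilon_g$.

If it is dishonest, use $e_{g+1}=-e_g$ and $u_{g+1}=32\varepsilon_g$ to obtain
$$e_g(F-B_g)\le\varepsilon_g-u_{g+1}+2\varepsilon_{g+1}\le-30\varepsilon_g.$$
This proves (1). It also shows that a dishonest announcement is never optimal after an honest one.

We may therefore restrict generations $0,\dots,G-1$ to honest announcements without changing $v(b)$. This restricted tree does not depend on $b$. By (1), each of its terminal values is within $2\varepsilon_G$ of $v^*(b)$ plus a number independent of $b$. Minima and maxima preserve this property. ∎

**Proof (of Theorem 2).** Apply Lemma 8 to the sign game above. For a sample satisfying Lemma 10, Lemma 9 shows that the $2^k$ values $v^*(b)$ are separated by more than $u_G>4\varepsilon_G$. By Lemma 12, the corresponding values $v(b)$ are distinct.

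Hence the program has at least $2^k$ optimal answers with probability at least $1/2$. Since $M\ge\phi^{1/3}$ and $G\ge12$,
$$\mathbb E|\mathrm{Opt}(\mathcal P,A)|\ge2^{k-1}\ge\tfrac14\,(M^G/\phi)^{1/2}\ge\tfrac14\,\phi^{G/8}.$$
Finally, $G\ge12$ implies
$$G\ge\frac{12}{13}\cdot\frac{\log h}{15\log\Lambda},$$
so $G/8\ge\log h/(130\log\log\phi)$. ∎
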